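# Actuators with Expiring Packets Can at Most Square the Stability Limit of Sequence-Based LQG Control of Fully Actuated Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the stability region of the optimal sequence-based LQG controller of Fischer, Hekler, Dolgov, and Hanebeck can be enlarged by changing the protocol. The network is TCP-like with i.i.d. delays and losses. Packets may have any content and the actuator may process them in any way, provided that it forgets each packet $N$ steps after it was sent and applies zero input when none is left.

For plants with nondegenerate process noise, fully actuated unstable modes, and mean-square bounded estimation error, we find the exact limit $\Lambda^*$ on the squared spectral radius. It is the growth rate of a hard-core partition function. If $\Lambda$ is the limit of the sequence-based controller with the same $N$, then $\Lambda\le\Lambda^*\le\Lambda^2$. No improvement is possible exactly when $N$ is at most $3/2$ times the smallest positive delay. The exponent 2 is sharp, and it is approached with the original actuator by a controller that merely pauses.

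## 1. INTRODUCTION

In a Networked Control System (NCS), a control command may reach the actuator late or not at all. Sequence-based control counters this by filling each packet with inputs for the current step and the next $N$ steps. The actuator plays the newest sequence it has received and falls back on a default input when that sequence is used up. Such an actuator needs no lasting state, since every packet stops affecting it $N$ steps after it was sent.

One line of work fixes this kind of actuator and optimizes the controller. For acknowledged (TCP-like) transmissions, the Linear Quadratic Gaussian (LQG) problem was solved for packet losses by Gupta et al. [2], and for losses together with random delays by Fischer et al. [1]. Sufficient conditions for bounded and for unbounded average cost were given in [3]. Sufficient stability conditions for nonlinear plants were given in [4].

A second line derives exact stability limits, again for a fixed receiver. Such limits are known for pure losses [5], for losses with a constant delay and one input per packet [6], and for linear time-invariant controllers whose receiver forms a fixed linear combination of randomly delayed data [7].

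A third line gives the actuator a persistent state, for example a local decoder [8] or a record used to reject inconsistent predictions [9], [10]. This gives up the simplicity described above, and it leaves open whether playing the newest sequence is a good rule among those that keep it.

In this paper, we optimize over all protocols in which packets expire after $N$ steps. The squared spectral radius of a plant that can be stabilized in this way must stay below a number $\Lambda^*$ that depends only on $N$ and the delay distribution. The protocol of [1] has a corresponding limit $\Lambda$. Both limits are exact if the unstable modes are fully actuated and the estimation error is bounded. Our main result is the square law
$$\Lambda\le\Lambda^*\le\Lambda^2,$$
in which the exponent 2 cannot be lowered. We also determine all cases in which $\Lambda^*=\Lambda$.

The extreme improvement needs no new actuator. It is suggested in [1] that a controller might withhold packets to save energy. We show that withholding them can be necessary for stability even when transmissions are free.

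The quadratic optimization behind the two limits is that of Selberg's sieve [11], [12], and the sum defining $\Lambda^*$ is a hard-core partition function in the sense of [13]. The contribution here is to identify the set systems that belong to the two classes of protocols and to compare them. The pausing scheme waits out packets that are still in flight, an idea familiar from the TIME-WAIT state of TCP [14].

### 1.1 Notation

We write $[s,t]=\{s,\dots,t\}$, and the length of such an interval is its number of elements. Expectation is denoted by $\mathrm E$, the Euclidean norm by $|\cdot|$, the spectral norm by $\|\cdot\|$, the pseudoinverse by $\dagger$, and the semidefinite order by $\succeq$. Empty products equal one.

### 1.2 Outline

Sec. 2 defines the classes of protocols. Their stability limits are derived in sec. 3 and compared in sec. 4, which also treats pausing controllers. Sec. 5 evaluates the limits for one network, and sec. 6 lists open questions.

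## 2. SYSTEM SETUP & PROBLEM FORMULATION

The plant and the sensor are
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$, the pair $(A,B)$ is controllable, and $A$ has spectral radius $\rho\ge1$. The initial state and all noise terms are independent and Gaussian. The $w_k$ have mean zero and covariance $\Sigma\succ0$. Measurements reach the controller over a link whose delays and losses are independent of these variables.

The control packet sent at time $m$ has delay $\tau_m\in\mathbb N_0\cup\{\infty\}$. The $\tau_m$ are i.i.d. and independent of all other sources of randomness. We put
$$q_j=\operatorname{Prob}[\tau_m=j],\qquad p_j=\operatorname{Prob}[\tau_m>j],\qquad p_{-1}=1,$$
and assume $0<p_N<1$. Packet $m$ is *valid* at time $t$ if $m+\tau_m\le t\le m+N$. We consider three classes of schemes.

* **Expiring schemes.** The content $U_m$ of packet $m$ is an arbitrary measurable function of the measurements received up to time $m$ and of the arrivals at the actuator up to time $m-1$. Its size is not restricted. The input $u_t$ is an arbitrary measurable function of $t$ and of the triples $(m,\tau_m,U_m)$ of the packets valid at time $t$. If there are none, then $u_t=0$.
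* **Sequence-based schemes.** A packet $U_m=(u_{m|m},\dots,u_{m+N|m})$ is sent at every step, and $u_t=u_{t|m}$ for the newest valid packet $m$. The age $\theta_t=t-m$ is known to the controller from time $t+1$ on. If no packet is valid, then $u_t=0$ and $\theta_t=N+1$. This is the setup of [1] with default input zero.
* **Pausing schemes.** These are sequence-based schemes in which the controller may also send nothing.

The last two classes are contained in the first, because a withheld packet can be represented by a blank one that the actuator ignores. The first class also allows discarding delayed packets, combining several packets, and sending tables of contingent inputs. It does not allow holding an input after all packets have expired.

For fixed $Q,R\succ0$, the cost is
$$\mathcal C_K=\mathrm E\Big\{x_K^\top Qx_K+\sum_{k=0}^{K-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\Big\}.$$
Only square-integrable inputs are admitted, since the cost is infinite otherwise. A class *stabilizes* the plant if $\sup_{K\ge1}K^{-1}\inf\mathcal C_K<\infty$, where the infimum runs over the class. For sequence-based schemes, this infimum is the cost of the controller of [1].

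Choose coordinates with $A=\operatorname{diag}(A_u,A_s)$, where $A_u$ carries the eigenvalues of modulus at least one. Let $B_u$ and $x^u$ be the corresponding parts of $B$ and $x$. Let $e_k$ be the error of the conditional-mean estimate of the state of the uncontrolled plant. The controller knows all past inputs and can subtract their effect from the measurements, so in every scheme it can compute $\hat x_k=x_k-e_k$. The following assumptions are used in the constructions, but not in the lower bounds.

* **(E)** The estimation error satisfies $\sup_k\mathrm E|e_k|^2<\infty$.
* **(F)** The unstable modes are fully actuated, i.e., $B_u$ has full row rank.

In particular, (F) holds whenever $A_u$ is scalar. The problem is to find the values of $\rho$ for which each class stabilizes the plant.

## 3. DERIVATION OF THE STABILITY LIMITS

We first express the network through independent binary variables. One polynomial in these variables then yields both a lower bound and a matching scheme.

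### 3.1 Network Modeling

A *flight* is an interval $I=[m,m+j]$ with $m\ge0$, $0\le j\le N$, and $q_j>0$. It stands for a possible arrival of packet $m$ at time $m+j$. We assign to it
$$h_I=\frac{q_j}{p_{j-1}},\qquad \lambda_I=\frac{h_I}{1-h_I}=\frac{q_j}{p_j}.$$

Let the $\eta_I\in\{0,1\}$ be independent with $\operatorname{Prob}[\eta_I=1]=h_I$. Define $\tau_m$ as the smallest $j$ with $\eta_{[m,m+j]}=1$. If there is none, set $\tau_m=\tau_m'$, where $\tau'_m$ is drawn independently from the delay distribution conditioned on exceeding $N$. Since $1-h_I=p_j/p_{j-1}$, this reproduces the given distribution.

Let $\omega$ collect all remaining randomness, including the $\tau'_m$. It is independent of the $\eta_I$. The arrivals before time $m$ are determined by $\omega$ and by the $\eta_J$ with $J$ ending before $m$. Induction on $m$ therefore gives the following property.

* **(P)** $U_m$ is a function of $\omega$ and of the $\eta_J$ with $J$ ending before $m$. It does not depend on $w_m,w_{m+1},\dots$

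Two families of sets of flights will describe the two main classes of schemes.

* Two flights *conflict* if they intersect and their union has length greater than $N+1$. A set of flights is **compatible** if no two of its members conflict.
* A set of flights *bridges* step $i$ if one of its members contains both $i$ and $i+1$. It is **short** if it does not bridge $N+1$ consecutive steps.

Both properties pass to subsets, and every short set is compatible.

Give a set $S$ the weight $\prod_{I\in S}\lambda_I$. Let $W_T$, $W^*_T$, and $Z_T$ be the total weights of the short sets, the compatible sets, and all sets of flights contained in an interval of length $T$. Then
$$1\le W_T\le W_T^*\le Z_T=\prod_{j=0}^{T-1}\frac1{p_{\min(j,N)}}. \tag{1}$$
Sets in disjoint intervals can be combined freely, so $W_T$ and $W_T^*$ are supermultiplicative. By Fekete's lemma, the limits
$$\Lambda=\lim_{T\to\infty}W_T^{1/T},\qquad \Lambda^*=\lim_{T\to\infty}(W^*_T)^{1/T} \tag{2}$$
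exist, and $W_T\le\Lambda^T$ and $W_T^*\le(\Lambda^*)^T$ for all $T$.

The number $\Lambda$ is the root of an explicit polynomial. Call $S$ *connected on* $[s,t]$ if its flights lie in $[s,t]$ and it bridges $s,\dots,t-1$. For $s=t$, this includes the empty set. Let $c_j$ be the total weight of the sets connected on an interval of length $j$.

Cutting after every unbridged step splits any set uniquely into pieces that are connected on consecutive intervals. The set is short exactly if all these intervals have length at most $N+1$. Hence, for $T\ge1$,
$$Z_T=\sum_{j=1}^Tc_jZ_{T-j},\qquad W_T=\sum_{j=1}^{\min(T,N+1)}c_jW_{T-j}. \tag{3}$$
The first recursion determines the $c_j$ from (1). The second shows that $\Lambda$ is the unique positive solution of
$$\sum_{j=1}^{N+1}c_j\Lambda^{-j}=1. \tag{4}$$

### 3.2 Calculation of the Lower Bound

Put $\chi_I=(h_I-\eta_I)/(1-h_I)$. This variable equals $\lambda_I$ if $\eta_I=0$ and $-1$ if $\eta_I=1$. It has mean zero and variance $\lambda_I$. For an interval $V$ of length $j\ge0$, define
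$$\varphi_V^*=\sum_{S\text{ compatible}}\ \prod_{I\in S}\chi_I,\qquad \varphi_V=\sum_{S\text{ short}}\ \prod_{I\in S}\chi_I,$$
where only flights contained in $V$ are used. The products are mutually orthogonal, so
$$\mathrm E\varphi^*_V=\mathrm E\varphi_V=1,\qquad \mathrm E(\varphi_V^*)^2=W_j^*,\qquad \mathrm E\varphi_V^2=W_j. \tag{5}$$
When all $\eta_I$ vanish, $\varphi_V^*=W_j^*$ and $\varphi_V=W_j$.

Fix an expiring scheme and a time $T$. For $0\le k<T$, put $\zeta_k=\varphi^*_{[k+1,T-1]}\,w_k$. We claim that no input is correlated with these vectors:
$$\mathrm E\{u_t\zeta_k^\top\}=0\qquad(0\le t<T). \tag{6}$$

For a flight $I=[m,r]\subseteq[t-N,t]$, let $G_I$ be the event that packet $m$ arrived at time $r$ and is the newest valid packet at time $t$. Then $u_t=\sum_Iu_t1_{G_I}$, and $\eta_I=1$ on $G_I$. By (P), the term $u_t1_{G_I}$ depends only on

* $\omega$ without $w_m,w_{m+1},\dots$,
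* the $\eta_J$ with $J$ ending before $m$, and
* the $\eta_J$ with $J\subseteq[t-N,t]$.

None of these flights $J$ conflicts with $I$. If $m>k$, Lemma 1(a) at the end of this section shows that the term contributes zero to (6). If $m\le k$, then $u_t1_{G_I}\varphi^*_{[k+1,T-1]}$ is independent of $w_k$, and the contribution is again zero. This proves (6).

With $j=T-1-k$, equations (5) and (6) and the plant equation give
$$\mathrm E\{x_T\zeta_k^\top\}=A^j\Sigma,\qquad \mathrm E\{\zeta_k\zeta_l^\top\}=\delta_{kl}W_j^*\Sigma.$$
The second moment matrix of $x_T-\sum_kA^{T-1-k}\zeta_k/W^*_{T-1-k}$ is positive semidefinite. Expanding it yields
$$\mathrm E\{x_Tx_T^\top\}\succeq\sum_{j=0}^{T-1}\frac{A^j\Sigma(A^j)^\top}{W_j^*}. \tag{7}$$

Let $\sigma>0$ be the smallest eigenvalue of $\Sigma$. Evaluating (7) at a unit left eigenvector of $A$, possibly complex, for an eigenvalue of modulus $\rho$ gives
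$$\mathrm E|x_T|^2\ge\sigma\sum_{j=0}^{T-1}(\rho^2/\Lambda^*)^j.$$
For $\rho^2\ge\Lambda^*$, the cost therefore grows at least quadratically in $K$, uniformly over all expiring schemes.

For a sequence-based scheme, the argument also works with $\varphi$ in place of $\varphi^*$. For an interval $b$ of length at most $N+1$, let
$$\varepsilon_b=\prod_{I\subseteq b}(1-\eta_I)$$
indicate that no packet is both sent and received within $b$. With $s_0=\max(0,t-N)$ and $u_{t|s_0-1}:=0$, the actuator rule is the telescoping sum
$$u_t=\sum_{s=s_0}^t(1-\varepsilon_{[s,t]})(u_{t|s}-u_{t|s-1}).$$
The terms with $s>k$ contribute zero to (6) by Lemma 1(b). Those with $s\le k$ contribute zero by independence of $w_k$. Thus (7) and its consequence hold with $W_j$ and $\Lambda$.

### 3.3 Construction of Matching Schemes

Divide time into blocks of length $M$, and count time from the start of the current block. Let $z$ be the estimate of $x^u$ at that moment. Suppose that the packets of a block produce inputs only within that block, that these inputs are bounded by a constant times $|z|$, and that
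$$z+\sum_{t=0}^{M-1}A_u^{-t-1}B_uu_t=Yz, \tag{8}$$
where the scalar $Y$ depends only on the $\eta_I$ with $I$ inside the block. Repeating the procedure in every block gives
$$x^u_{(i+1)M}=Y_iA_u^M\hat x^u_{iM}+A_u^Me^u_{iM}+(\text{process noise of block }i),$$
with $Y_i$ independent of $\hat x_{iM}$. Under (E), the triangle inequality in mean square shows that $x^u_{iM}$ is bounded in mean square if
$$\|A_u^M\|^2\,\mathrm EY^2<1. \tag{9}$$
The inputs, the states within the blocks, and the stable part are then bounded in mean square as well, so the plant is stabilized.

Lemma 2 below provides an expiring scheme with bounded scalar inputs $g_t$ such that $1+\sum_tg_t=\varphi^*_{[0,M-1]}/W_M^*$. Under (F), include $z$ in every packet and apply
$$u_t=g_tB_u^\dagger A_u^{t+1}z.$$
Then (8) holds, and $\mathrm EY^2=1/W_M^*$ by (5). Since $\|A_u^M\|^{1/M}\to\rho$, condition (9) holds for large $M$ whenever $\rho^2<\Lambda^*$.

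In the sequence-based version of Lemma 2, multiply every entry for time $t$ by the same vector $B_u^\dagger A_u^{t+1}z$. This gives $\mathrm EY^2=1/W_M$, so $\rho^2<\Lambda$ suffices. Altogether, we have the following result.

**Theorem 1.** *Consider the setup of sec. 2, with $\Lambda$ and $\Lambda^*$ given by (2).*

1. *Every expiring scheme satisfies (7). If $\rho^2\ge\Lambda^*$, expiring schemes do not stabilize the plant.*
2. *Under (E) and (F), expiring schemes stabilize the plant if $\rho^2<\Lambda^*$.*
3. *Both statements hold for sequence-based schemes with $W_j$ and $\Lambda$ in place of $W_j^*$ and $\Lambda^*$.*

It remains to supply the two lemmas.

**Lemma 1.** *Let $f$ be an integrable random variable.*

*(a) Let $I\subseteq V$ be a flight. Suppose that $f$ depends only on $\omega$ and on the $\eta_J$ with $J$ not in conflict with $I$, and that $f=0$ whenever $\eta_I=0$. Then $\mathrm E\{f\varphi_V^*\}=0$.*

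*(b) Let $b=[s,t]\subseteq V$ have length at most $N+1$. Suppose that $f$ depends only on $\omega$ and on the $\eta_J$ with $J\subseteq b$ or $J$ ending before $s$, and that $f=0$ whenever $\varepsilon_b=1$. Then $\mathrm E\{f\varphi_V\}=0$.*

*Proof.* Average first over all $\eta_J$ that are not listed. This deletes every term of $\varphi_V^*$ or $\varphi_V$ that contains an unlisted flight.

In case (a), $I$ can be added to or removed from any remaining set without affecting compatibility. The remaining sum thus has the factor $1+\chi_I$, which vanishes when $\eta_I=1$.

In case (b), no remaining set bridges $s-1$, so such a set is short exactly if its part before $s$ is short. The remaining sum thus has the factor $\prod_{J\subseteq b}(1+\chi_J)$, which vanishes when $\varepsilon_b=0$.

In both cases, the product of the remaining sum with $f$ is identically zero. ∎

**Lemma 2.** *Let $V=[0,M-1]$. There is an expiring scheme that uses no measurements and produces bounded scalar inputs $g_t$, zero outside $V$, with $1+\sum_tg_t=\varphi_V^*/W_M^*$. There is a sequence-based scheme that does the same for $\varphi_V/W_M$.*

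*Proof for expiring schemes.* We first show that $\varphi_V^*$ depends only on the actual arrivals. Let $I\subsetneq J$ be flights in $V$. They do not conflict, and every flight that conflicts with $I$ also conflicts with $J$. The compatible sets containing $J$ can therefore be paired by adding or removing $I$, so their total contribution has the factor $1+\chi_I$. Hence $\varphi_V^*$ does not depend on $\eta_J$ when $\eta_I=1$.

It follows that we may set $\eta_J=0$ for every $J$ outside the set
$$X=\{[m,m+\tau_m]\subseteq V:\tau_m\le N\}$$
of actual flights. Expand $\varphi_V^*/W_M^*$ as a multilinear polynomial in the $\eta_I$. Its constant term is one. Only compatible sets occur, because compatibility passes to subsets. Thus
$$\varphi_V^*/W_M^*=1+\sum_{\emptyset\ne S\subseteq X,\ S\text{ compatible}}\alpha_S$$
with constants $\alpha_S$. Let $g_t$ be the part of this sum in which the latest arrival time in $S$ is $t$.

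Let each packet $m$ carry the list of the flights of $X$ that ended before $m$. Consider a set $S$ that contributes to $g_t$. Let $m$ be its latest sending time, and let $J_0\in S$ end at $t$. Then $m\in J_0$.

Every $J\in S$ either contains $m$ or ends before $m$. In the first case, $J$ intersects $J_0$. By compatibility it starts at or after $t-N$, so its packet is valid at time $t$. In particular, packet $m$ is valid. In the second case, $J$ is listed in packet $m$.

The actuator can therefore compute $g_t$ from the flights of the valid packets and the flights listed in them. If no packet is valid, then $g_t=0$.

*Proof for sequence-based schemes.* Let $\kappa_b$ be the sum of $\prod_{I\in S}\chi_I$ over the sets $S$ connected on $b$. If $b$ has length $j\le N+1$, the decomposition behind (3) gives
$$Z_j\varepsilon_b=\prod_{I\subseteq b}(1+\chi_I)=\sum\kappa_{b_1}\cdots\kappa_{b_r},$$
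where the sum runs over the partitions of $b$ into consecutive intervals. By induction on $j$, each $\kappa_b$ is a linear combination of the products $\varepsilon_{b_1}\cdots\varepsilon_{b_r}$ over these partitions.

Now $\varphi_V$ is the sum of $\kappa_{b_1}\cdots\kappa_{b_r}$ over the partitions of $V$ into intervals of length at most $N+1$. Hence $\varphi_V/W_M$ is a linear combination of the products $\varepsilon_{b_1}\cdots\varepsilon_{b_r}$ over such partitions. Setting all $\eta_I=0$ shows that the coefficients sum to one.

The applied inputs are linear in the packet entries, so it suffices to realize a single product
$$\varepsilon_{b_1}\cdots\varepsilon_{b_r}=1-\sum_{i=1}^r\varepsilon_{b_1}\cdots\varepsilon_{b_{i-1}}(1-\varepsilon_{b_i}).$$
Give every packet sent during $b_i$ the entry $-\varepsilon_{b_1}\cdots\varepsilon_{b_{i-1}}$ for the last step of $b_i$, and zeros elsewhere. This entry is applied exactly if $\varepsilon_{b_i}=0$. The controller knows its value, because $\varepsilon_{[s,t]}=1$ is equivalent to $\theta_t>t-s$. ∎

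## 4. DERIVATION OF THE SQUARE LAW

Let $d$ be the smallest $j\ge1$ with $q_j>0$, with $d=\infty$ if there is none. Let $D$ be the largest $j\le N$ with $q_j>0$.

### 4.1 Comparison of the Limits

**The square bound.** We show that every compatible set $S$ is the disjoint union of two short sets. Split $S$ greedily into groups $S_1,S_2,\dots$ as follows. Among the flights not yet assigned, let $I_i$ be one with the earliest start $l_i$. Let $S_i$ consist of all unassigned flights contained in $[l_i,l_i+N]$. In particular, $I_i\in S_i$.

Suppose that a flight in $S_i$ intersects a flight $J\in S_j$ with $j\ge i+2$. Then $J$ starts at some $s$ with $l_{i+1}\le s\le l_i+N$. Since $I_{i+1}\notin S_i$, the flight $I_{i+1}$ ends after $l_i+N$, so it contains $s$. Since $J\notin S_{i+1}$, the flight $J$ ends after $l_{i+1}+N$. Thus $I_{i+1}$ and $J$ conflict, a contradiction.

Consequently, flights from different odd-numbered groups are disjoint. Flights that bridge neighboring steps intersect, so any run of steps bridged by the union of the odd groups is bridged by a single group. Such a run has at most $N$ steps. The union of the odd groups is therefore short, and so is the union of the even groups.

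These two sets determine $S$, and the product of their weights is the weight of $S$. Hence
$$W_T^*\le W_T^2\qquad\text{for every }T. \tag{10}$$

**Equality for $2N\le3d$.** Suppose that a compatible set bridges $N+1$ consecutive steps. Take a minimal subset that bridges these steps, and order its members $J_i=[s_i,t_i]$ by their starts. By minimality, the members are not nested and each satisfies $t_i-s_i\ge d$. Neighboring members intersect, since no step of the run is left out.

There are at least three members, because one flight, or two intersecting flights without conflict, bridge at most $N$ steps. Also $s_3>t_1$, since otherwise $J_2$ would be redundant. Compatibility now gives
$$2N\ge(t_2-s_1)+(t_3-s_2)=(t_3-s_1)+(t_2-s_2)\ge(2d+1)+d.$$
For $2N\le3d$, every compatible set is therefore short, and $\Lambda^*=\Lambda$.

**Strict inequality for $2N>3d$.** Put $s=\lceil(d+1)/2\rceil$, so that $s\le d<2s$ and $s+d\le N$. Among the flights $[is,is+d]$, $0\le i\le N+1$, only neighbors intersect, and they do not conflict. These flights form a compatible set of some weight $c>0$ that is connected on an interval of length $\ell>N+1$.

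Allow this set as one more piece in the decomposition behind (3). All resulting sets are compatible and distinct. Thus $\Lambda^*$ is at least the positive root $\mu$ of
$$\sum_{j=1}^{N+1}c_j\mu^{-j}+c\mu^{-\ell}=1,$$
and $\mu>\Lambda$ by (4).

**The ceiling $1/p_N$.** By (1), $\Lambda^*\le1/p_N$. If $N\ge2D$, no two flights conflict, and equality holds.

If $N<2D$, the flights $[m,m+D]$ and $[m+D,m+2D]$ conflict. The ratio $W_T^*/Z_T$ is the probability that $\{I\subseteq[0,T-1]:\eta_I=1\}$ is compatible. Using conflicting pairs in disjoint intervals gives
$$W_T^*/Z_T\le\big(1-(q_D/p_{D-1})^2\big)^{\lfloor T/(2D+1)\rfloor},$$
so $\Lambda^*<1/p_N$.

**Sharpness of the exponent.** Let each packet be lost with probability $p$ and have delay $d\le N$ otherwise. Put $\gamma=p^{-(N+1-d)/(N+1)}$. For $j\le N+1$,
$$c_j\le Z_j=p^{-\max(0,j-d)}\le\gamma^j.$$
If $\Lambda\ge2\gamma$, the left side of (4) would be less than one. Hence
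$$\Lambda<2\,p^{-(N+1-d)/(N+1)}. \tag{11}$$
For $N=2d$, we have $\Lambda^*=1/p>(\Lambda/2)^{(2d+1)/(d+1)}$. By (10), $\Lambda\to\infty$ as $p\to0$. Since $d$ is arbitrary, no exponent below 2 can hold. These findings are collected in the main theorem.

**Theorem 2.** *For every delay distribution and every $N$ with $0<p_N<1$:*

1. *$\Lambda\le\Lambda^*\le\min\{\Lambda^2,\,1/p_N\}$.*
2. *$\Lambda^*=\Lambda$ if and only if $2N\le3d$.*
3. *$\Lambda^*=1/p_N$ if and only if $N\ge2D$.*

*No bound $\Lambda^*\le c\,\Lambda^\alpha$ with constants $c$ and $\alpha<2$ holds for all delay distributions and all $N$.*

In particular, suppose that expiring schemes stabilize some plant with spectral radius $\rho$. Then the controller of [1], with the same control link and the same $N$, stabilizes every plant that satisfies (E) and (F) and has spectral radius at most $\sqrt\rho$.

**Remark 1.** The square law fails if the actuator has one persistent bit. Let every packet of a block carry the entries $-B_u^\dagger A_u^{t+1}z$. The actuator applies the current entry at the first time such a packet is valid, and then sets a flag that suppresses all inputs until the block ends. Now (8) holds with $\mathrm EY^2\le p_N^{M-N}$, so $\rho^2<1/p_N$ suffices under (E) and (F). For a constant delay $d=N$, (11) gives $1/p_N>(\Lambda/2)^{d+1}$.

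### 4.2 Attaining the Ceiling by Pausing

We now drop (F) and keep the actuator of [1]. Let $\nu$ be the smallest integer for which $[B_u,A_uB_u,\dots,A_u^{\nu-1}B_u]$ has full row rank. We show that pausing reaches the ceiling $1/p_N$ once $N\ge2D+\nu-1$, and that this length cannot be reduced in general.

**Construction.** Let $N\ge2D+\nu-1$. In a block of length $M>N$, the controller sends packet $m$ only if $m\le M-N-1$ and no packet of the block has been valid before time $m$. All entries except the last $\nu$ are zero. The last $\nu$ are chosen linearly in $z$ such that
$$\sum_tA_u^{-t-1}B_uu_{t|m}=-z.$$

Suppose that a packet of the block first becomes valid at time $r$. Every packet of the block that ever becomes valid was then sent in $[r-D,r]$ and has arrived by time $r+D$. Its nonzero entries start no earlier than
$$(r-D)+N-\nu+1\ge r+D.$$
The newest of these packets is therefore executed in full, and no other contributes a nonzero input.

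Hence (8) holds, with $Y=1$ if the first $M-N$ delays all exceed $N$, and $Y=0$ otherwise. As $\mathrm EY^2=p_N^{M-N}$, condition (9) holds for large $M$ whenever $p_N\rho^2<1$.

**Necessity of the length.** Let $D\ge1$ and $A=\rho O$, where $O$ is orthogonal, and let $B$ be a single column. Then $\nu=n$. Consider any expiring scheme with $N<2D+n-1$.

Divide time into periods of length $L=n+D+N$, and count time within a period. A period has *pattern* $P$ if its packets with indices in $P$ have delay $D$ and all its other packets have delays above $N$. We use only the patterns
$$\emptyset,\quad\{k\},\quad\{k+D\},\quad\{k,k+D\}\qquad(0\le k<n).$$
Under these patterns, no packet of the period is valid after its end. Let $H_i$ be the event that each of the first $i$ periods has such a pattern. Fix $\omega$ and a history in $H_i$, and let $x(P)$ be the state at the end of the next period.

For fixed $k$, the four patterns are indistinguishable before time $k+D$. The contents of packets $k$ and $k+D$ are thus the same in all four. It follows that
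$$u_t(\{k,k+D\})-u_t(\{k\})-u_t(\{k+D\})+u_t(\emptyset)$$
vanishes unless both packets can be valid at time $t$, that is, unless $k+2D\le t\le k+N$. These are at most $n-1$ steps. With $\mathcal R=\operatorname{span}\{B,OB,\dots,O^{n-2}B\}$, we obtain
$$x(\{k,k+D\})-x(\{k\})-x(\{k+D\})+x(\emptyset)\in O^{L-1-N-k}\mathcal R. \tag{12}$$

The $n$ subspaces in (12) have only zero in common. Indeed, a nonzero $\xi\in\mathcal R$ equals $f(O)B$ for a polynomial $f$ of some degree $r\le n-2$, and then $O^{n-1-r}\xi\notin\mathcal R$ by controllability. The sum of the squared distances to these subspaces is therefore a positive definite quadratic form. By (12),
$$\sum_{P\ne\emptyset}|x(P)|^2\ge c\,|x(\emptyset)|^2$$
for some $c>0$. Every pattern has positive probability, so
$$\sum_P\operatorname{Prob}[P]\,|x(P)|^2\ge(1+c')\,p_N^L\,|x(\emptyset)|^2,$$
where $c'>0$ depends neither on $\rho$ nor on the scheme.

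Under the empty pattern, the plant runs without input. The process noise of the period has mean zero and is independent of the earlier history. Hence $a_i=\mathrm E\{|x_{iL}|^21_{H_i}\}$ satisfies
$$a_{i+1}\ge(1+c')\,p_N^L\,(\rho^{2L}a_i+\operatorname{tr}\Sigma).$$
If $p_N\rho^2\ge(1+c')^{-1/L}$, then $a_i$ grows at least linearly, and the cost grows at least quadratically. Together with Theorems 1 and 2, this proves the following.

**Theorem 3.** *Consider the setup of sec. 2.*

1. *Assume (E) and $N\ge2D+\nu-1$. Pausing schemes stabilize the plant if and only if $p_N\rho^2<1$, and the same is true of expiring schemes.*
2. *Assume $D\ge1$ and $N<2D+n-1$. Let $A=\rho O$ with $O$ orthogonal, and let $B$ be a single column. There is a $\delta>0$, independent of $\rho$, such that expiring schemes do not stabilize the plant if $p_N\rho^2\ge1-\delta$.*

**Remark 2.** Under (F), we have $\nu=1$. Thus, if (E) also holds, pausing alone attains $\Lambda^*$ in the examples with $N=2d$ that make the exponent 2 sharp. A controller that must send cannot imitate a pause, because it does not know which sequence its packet will overwrite.

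## 5. NUMERICAL EXAMPLE

Two special cases of (4) agree with known limits. Without delays, it gives the condition $p_0\rho^2<1$ of [5]. For a constant delay $d=N$ and loss probability $p$, it gives $p<1/(\rho^{2d+2}-\rho^{2d}+1)$, the scalar condition of [6].

Now let each packet be lost with probability $0.1$ and have delay $3$ otherwise. Every flight has weight $9$, and (3) gives
$$(c_1,\dots,c_8)=(1,\,0,\,0,\,9,\,81,\,810,\,8100,\,80919).$$
The values of $\Lambda$ follow from (4), and those of $\Lambda^*$ from Theorem 2, except for $N=5$. In that case, two flights conflict exactly if they start three steps apart. The conflict graph then consists of three paths, so $(\Lambda^*)^2=\Lambda^*+9$.

| $N$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\Lambda$ (controller of [1]) | 2.05 | 2.78 | 3.45 | 4.04 | 4.56 |
| $\Lambda^*$ (all expiring schemes) | 2.05 | 2.78 | 3.54 | 10 | 10 |

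For $N=3$ and $N=4$, no expiring scheme improves the limit. For $N=5$, the best possible gain is below three percent. At $N=6$, the limit jumps to its ceiling. For the scalar plant $A=3$, $B=1$ with perfect state measurements and $N=6$, the optimal controller of [1] has unbounded average cost, whereas a pausing controller keeps it bounded with the same actuator.

## 6. CONCLUSIONS

We determined the exact stability limit of control with expiring packets for plants with fully actuated unstable modes and bounded estimation error. For these plants, the sequence-based controller of [1] attains the limit exactly when $2N\le3d$. Otherwise its limit can be improved, but never beyond its square.

Three questions remain open here. Without full actuation, the lower bounds and Theorem 3 still apply, but we have not proved a square law. For $3d/2<N<2D$, we do not know whether pausing alone attains $\Lambda^*$. Finally, the constructions match the lower bound (7) only in the stability limit, so the smallest LQG cost over all expiring schemes is still to be found.
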